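\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ws}{w^{*}}
\newcommand{\wb}{\bar{w}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hf}{\widehat{F}}
\newcommand{\wpr}{w_{\mathcal{A}}}
\newcommand{\cd}{c_{\delta}}
\newcommand{\ld}{\cd+\sqrt{\cd^2+\varepsilon}}
\newcommand{\pen}{\frac{d}{\varepsilon n}}
\DeclareMathOperator*{\argmin}{argmin}

\title{One-Pass SGD for Differentially Private Strongly Convex Optimization:\\ Simpler and Faster}
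\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private learning algorithm should be accurate, fast, and easy to verify. For $L$-Lipschitz, $\mu$-strongly convex, smooth losses with condition number $\kappa$, the main result of Lowy and Razaviyayn (2021) is an $(\varepsilon,0)$-differentially private excess population loss bound of $\frac{L^2}{\mu}\big(\frac5n+26\kappa(\pen)^2\big)$ in $\widetilde O(n+\sqrt{n\kappa})$ gradient evaluations, together with an $(\varepsilon,\delta)$ analogue. Their proof passes through empirical risk minimization, uniform stability, and the convergence theorem of an accelerated variance-reduced solver. We prove both guarantees in about a page without any of these tools, with smaller constants and \textit{exactly $n$ gradient evaluations, for every $\kappa$}. Our algorithm is one pass of ordinary stochastic gradient descent that perturbs its first $\lfloor\kappa\rfloor$ gradients and its output. The analysis consists of one contraction estimate and one telescoping sum. The same two computations also give a method that perturbs only the output and runs in $\widetilde O(n+\sqrt{n\kappa})$ gradient evaluations.
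\end{abstract}

\section{Introduction}
A model fitted to personal records can reveal those records to anyone who inspects it. Since testing cannot rule out such leaks, a user of a private training method has to rely on its proof. This is a practical reason to look for proofs that are short enough to be checked in full.

\vspace{0.2cm}
The standard requirement is \textit{differential privacy} (DP) \cite{DMNS06}. Call two data sets $X,X'\in\XX^n$ \textit{adjacent} if they differ in at most one position.\footnote{If data sets are viewed as multisets, as in the condition $|X\Delta X'|\le2$ of \cite{LR21}, shuffle the input uniformly first. Two adjacent multisets can be shuffled jointly so that they differ in at most one position, and shuffling preserves the law of an i.i.d.\ sample. So all our results carry over.} An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
\[
\PP(\mathcal A(X)\in\mathcal K)\le e^{\varepsilon}\,\PP(\mathcal A(X')\in\mathcal K)+\delta
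\]
for all adjacent $X,X'$ and all measurable $\mathcal K$. In private stochastic convex optimization, $X=(x_1,\dots,x_n)$ is drawn i.i.d.\ from an unknown distribution $\DD$, and $\mathcal A$ should nearly minimize the population loss $F(w)=\E_{x\sim\DD}f(w,x)$ over $w\in\RR^d$. For smooth, strongly convex, Lipschitz $f$ and $\delta=0$, the main result of Lowy and Razaviyayn \cite[Corollary 4.2]{LR21} is that expected excess loss
\begin{equation}\label{eq:target}
\frac{L^2}{\mu}\left(\frac5n+26\kappa\left(\pen\right)^2\right)
\end{equation}
is attainable in $\widetilde O(n+\sqrt{n\kappa})$ gradient evaluations. For $\delta\in(0,\frac12)$, the constant $26$ becomes $13.5$ and $d$ becomes $\sqrt d\,\big(\ld\big)$, with $\cd$ defined below.

\vspace{0.2cm}
\underline{Our main contribution} is an elementary proof of these guarantees, by way of a simpler algorithm: see Theorem~\ref{thm:main}. We run one pass of stochastic gradient descent (SGD) with the usual step sizes $\frac{2}{\mu(t+1)}$. After time $\kappa$, every step is a contraction. Each sample read after that time therefore moves the averaged iterate by only $O(\frac{L}{\mu n})$, and a single perturbation of the output hides it. Each earlier sample is hidden by noise added to its own gradient. A noisy step costs $O\big(\frac{L^2}{\mu}(\pen)^2\big)$ in excess loss and there are at most $\kappa$ of them, which is just what \eqref{eq:target} allows.

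\vspace{0.2cm}
\underline{Our second contribution} is to show that the same computations yield \eqref{eq:target} when, as in \cite{LR21}, noise may be added only to the output: see Theorem~\ref{thm:output}. We do not revisit the tilted and adversarial applications in \cite{LR21}.

\paragraph{Output and Gradient Perturbation.}
The ingredients of our argument are known. The step sizes, the weighted average and the telescoping sum are those of Lacoste-Julien, Schmidt and Bach \cite{LSB12}. Contraction was used to bound the sensitivity of gradient methods by Jain, Kothari and Thakurta \cite{JKT12}, who also treat proximal steps, and by Hardt, Recht and Singer \cite{HRS16}. The closest algorithm to ours is that of Wu et al.\ \cite{WLK+17}, who perturb the output of SGD and force every step to contract by capping the step size at $1/\beta$. Protecting a sample by perturbing its own gradient is locally private SGD \cite{DJW13,SCS13}. What we add is the switch between the two kinds of noise at time $\kappa$, which we have not seen elsewhere. It makes the cap unnecessary, so the standard convergence proof applies for every $\kappa$.

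\vspace{0.2cm}
\noindent\textbf{Notation.}
Norms are Euclidean, $\WW$ is the closed ball of radius $R>0$ about the origin, and $\Pi$ is the projection onto $\WW$. As in \cite{LR21}, each $f(\cdot,x)$ is $\mu$-strongly convex and $\beta$-smooth on $\RR^d$, and $L$-Lipschitz on $\WW$. Thus $\|\nabla f(w,x)\|\le L$ on $\WW$. The function $F$ inherits these properties, and $\kappa:=\beta/\mu\ge1$. We write $\ws:=\argmin_{w\in\WW}F(w)$. In \cite{LR21}, $R$ is chosen so that the ball contains the minimizers, and $\ws$ is the global one (see also Remark~\ref{rem:ball}). Throughout, $\varepsilon>0$ and $\delta\in[0,\frac12)$. For $\delta>0$, put $\cd:=\big(\log\frac{2}{\sqrt{16\delta+1}-1}\big)^{1/2}$.

\vspace{0.2cm}
\noindent\textbf{Roadmap.}
Section~\ref{sec:privacy} gives the algorithm and its privacy guarantee, and Section~\ref{sec:loss} bounds its population loss. Appendix~\ref{app:main} contains the proofs for these two sections and completes the proof of the main theorem. Section~\ref{sec:output} and Appendix~\ref{app:output}, on which the main theorem does not depend, concern methods that perturb only the output.

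\section{Privacy of the One-Pass Method}\label{sec:privacy}
\subsection{One-pass algorithm}
In Algorithm~\ref{alg:main}, the vectors $z_0,z_1,\dots$ are independent copies of a noise vector $z$, drawn independently of the data. Their distribution is specified in the next subsection.

\begin{algorithm}[ht]
\caption{One-Pass SGD with Early Gradient Perturbation and Output Perturbation}\label{alg:main}
\begin{algorithmic}[1]
\Require Data set $X=(x_1,\dots,x_n)$, parameters $L,\mu,\beta,R,\varepsilon,\delta$.
\State $w_1:=0$.
\For{$t=1,\dots,n$}
\State $g_t:=\nabla f(w_t,x_t)+2Lz_t$ if $t\le\kappa$, and $g_t:=\nabla f(w_t,x_t)$ otherwise.
\State $w_{t+1}:=\Pi(w_t-\eta_tg_t)$, where $\eta_t:=\frac{2}{\mu(t+1)}$.
\EndFor
\State $\wb:=\frac{2}{(n+1)(n+2)}\sum_{t=1}^{n+1}t\,w_t$.
\State \Return $\wpr:=\wb+\frac{3L}{\mu n}z_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Choice of noise}
We use the two distributions of \cite{LR21}, scaled for unit sensitivity. Both have mean zero. Let $v:=\E\|z\|^2$.
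\begin{itemize}
\item If $\delta=0$, then $z$ has density proportional to $e^{-\varepsilon\|z\|}$. Its norm is Gamma distributed with shape $d$ and scale $1/\varepsilon$, so $v=d(d+1)/\varepsilon^2\le2d^2/\varepsilon^2$.
\item If $\delta>0$, then $z\sim N(0,\sigma^2I_d)$ with $\sigma=\big(\ld\big)/(\sqrt2\,\varepsilon)$, so $v=d\sigma^2$.
\end{itemize}
The only privacy fact we need is that, for $s>0$ and measurable $\mathcal K$,
\begin{equation}\label{eq:noise}
\|a-a'\|\le s\quad\Longrightarrow\quad\PP(a+sz\in\mathcal K)\le e^\varepsilon\,\PP(a'+sz\in\mathcal K)+\delta.
\end{equation}
For $\delta=0$, the triangle inequality bounds the ratio of the two densities by $e^\varepsilon$. For $\delta>0$, \eqref{eq:noise} is the Gaussian mechanism with the calibration of \cite[Theorem 5]{ZWB+19}.\footnote{For completeness: the log-likelihood ratio is distributed as $m+\sqrt{2m}\,\xi$, where $\xi\sim N(0,1)$ and $\sqrt m\le 1/(\sqrt2\sigma)=\sqrt{\cd^2+\varepsilon}-\cd$. Hence it exceeds $\varepsilon$ only if $\xi>\sqrt2\,\cd$. By Craig's polar formula for the Gaussian tail, split at $\theta=\pi/4$, this event has probability $\frac1\pi\int_0^{\pi/2}e^{-\cd^2/\cos^2\theta}\,d\theta\le\frac14\big(e^{-\cd^2}+e^{-2\cd^2}\big)=\delta$.}

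\subsection{Sensitivity and privacy}
Our first step is to bound the influence of a sample that is read after time $\kappa$.

\begin{lemma}\label{lem:sens}
Let $X,X'$ differ only in a position $i>\kappa$. Run Algorithm~\ref{alg:main} on both with the same noise vectors. Then the two averages satisfy $\|\wb-\wb'\|\le\frac{3L}{\mu n}$.
\end{lemma}

Every sample is therefore protected by a single noise vector, and no composition theorem is needed.

\begin{proposition}\label{prop:priv}
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP.
\end{proposition}

\section{Population Loss Bounds for the One-Pass Method}\label{sec:loss}
Each sample is used once, so $g_t$ is an unbiased estimate of $\nabla F(w_t)$. The usual SGD calculation then bounds the population loss directly.

\begin{lemma}\label{lem:sgd}
If $X\sim\DD^n$, then $\displaystyle\E F(\wb)-F(\ws)\le\frac{L^2}{\mu}\left(\frac2n+\frac{8\kappa v}{n^2}\right)$.
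\end{lemma}

Accounting for the output noise gives our main result.

\begin{theorem}\label{thm:main}
Suppose every $f(\cdot,x)$ is $\mu$-strongly convex, $\beta$-smooth, and $L$-Lipschitz on $\WW$. Then Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP and uses $n$ gradient evaluations and $O(nd)$ further operations. For $X\sim\DD^n$, it satisfies the following.\\
a) If $\delta=0$, then
\[
\E F(\wpr)-F(\ws)\le\frac{L^2}{\mu}\left(\frac2n+25\kappa\left(\pen\right)^2\right).
\]
b) If $\delta\in(0,\frac12)$, then
\[
\E F(\wpr)-F(\ws)\le\frac{L^2}{\mu}\left(\frac2n+6.25\kappa\left(\frac{\sqrt d\,\big(\ld\big)}{\varepsilon n}\right)^2\right).
\]
\end{theorem}

Both parts improve the constants and the runtime of \cite[Corollary 4.2]{LR21}, and neither needs that result's assumption that the squared ratio is at most $1$. Table~\ref{table} in Appendix~\ref{app:table} summarizes the case $\delta=0$.

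\vspace{0.2cm}
Let us compare the proofs. The argument in \cite{LR21} bounds the sensitivity of the empirical minimizer, transfers this bound to an approximate minimizer, converts empirical loss to population loss by uniform stability, and invokes the convergence theorem for Katyusha \cite{AZ17} to obtain the runtime. Its privacy step uses a bound on the optimization error in every run, while Katyusha provides one in expectation. Zhang et al.\ \cite[Section 3.1]{ZTOH22} point this out. They complete the argument for $\delta>0$ with Markov's inequality, again relying on empirical risk minimization and a variance-reduced solver. The issue does not arise here, since Lemma~\ref{lem:sens} holds for every value of the noise, and the convergence proof of our solver is included in Appendix~\ref{app:main}.

\vspace{0.2cm}
More elaborate methods remove the factor $\kappa$ from the loss, which we do not attempt. Feldman, Koren and Talwar \cite{FKT20} do so in linear time when $\delta>0$ and $\kappa=\widetilde O(n)$. Asi, Levy and Duchi \cite{ALD21} do so for $\delta=0$, up to logarithmic factors, by solving a nested sequence of localized empirical problems.

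\section{Application to Output Perturbation}\label{sec:output}
The early gradients were perturbed only because the early steps may fail to contract. Proximal steps always contract, so with them all the noise can be added at the end. Define
\[
P_t(w):=\argmin_{u\in\WW}\left\{f(u,x_t)+\frac{\mu(t-1)}{4}\|u-w\|^2\right\}.
\]
Set $\wt_1:=0$. For $t=1,\dots,n$, use Nesterov's accelerated gradient method to find $\wt_{t+1}\in\WW$ within distance $\frac{L}{\mu n^2}$ of $P_t(\wt_t)$. Let $\wt$ be the average of these points with the weights of Algorithm~\ref{alg:main}. It is a deterministic function of the data.

\begin{theorem}\label{thm:output}
Under the assumptions of Theorem~\ref{thm:main}, releasing $\wt+\frac{5L}{\mu n}z$ is $(\varepsilon,\delta)$-DP and takes $O\big((n+\sqrt{n\kappa})\log(2n)\big)$ gradient evaluations, each with $O(d)$ further operations. Bounds a) and b) hold with $\frac3n$ in place of $\frac2n$.
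\end{theorem}

No variance reduction is involved. The $t$-th subproblem has condition number at most $1+2\kappa/t$, and the square roots of these numbers sum to $O(n+\sqrt{n\kappa})$.

\vspace{0.2cm}
Finally, \cite[Corollary 4.2]{LR21} is phrased for one particular estimator, a perturbed approximate minimizer of $\hf(w):=\frac1n\sum_{i}f(w,x_i)$. For completeness we also verify the loss bound for that estimator, by the replace-one argument of \cite{BE02,SSSS09}.

\begin{proposition}\label{prop:erm}
Let $X\sim\DD^n$, and let a solver return $w_T\in\WW$ with $\E[\hf(w_T)-\min_{\WW}\hf]\le\alpha\le\frac{L^2}{\mu n^2}$. If $0\le s\le\frac{2L}{\mu n}+2\sqrt{2\alpha/\mu}$, then $w_T+sz$ satisfies bounds a) and b) with $\frac4n$ in place of $\frac2n$.
\end{proposition}

This covers the accuracy and noise scale prescribed in \cite{LR21}. Katyusha, run on $\WW$ (where the Lipschitz assumption applies), reaches expected accuracy $\alpha$ in $O\big((n+\sqrt{n\kappa})\log(LR/\alpha)\big)$ gradient evaluations \cite[Theorem 2.1]{AZ17}. Proposition~\ref{prop:erm} makes no privacy claim, for the reason given in Section~\ref{sec:loss}.

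\begin{thebibliography}{ZTOH22}
\small
\bibitem[ALD21]{ALD21} H. Asi, D. Levy, and J. C. Duchi. Adapting to function difficulty and growth conditions in private optimization. In \emph{NeurIPS}, 2021. arXiv:2108.02391.
\bibitem[AZ17]{AZ17} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.
\bibitem[BE02]{BE02} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem[Bec17]{Bec17} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem[DJW13]{DJW13} J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In \emph{FOCS}, 2013.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[FKT20]{FKT20} V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020. arXiv:2005.04763.
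\bibitem[HRS16]{HRS16} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016. arXiv:1509.01240.
\bibitem[JKT12]{JKT12} P. Jain, P. Kothari, and A. Thakurta. Differentially private online learning. In \emph{COLT}, 2012. arXiv:1109.0105.
\bibitem[LR21]{LR21} A. Lowy and M. Razaviyayn. Output perturbation for differentially private convex optimization: Faster and more general. arXiv:2102.04704, 2021.
\bibitem[LSB12]{LSB12} S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem[Nes04]{Nes04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[SCS13]{SCS13} S. Song, K. Chaudhuri, and A. D. Sarwate. Stochastic gradient descent with differentially private updates. In \emph{IEEE GlobalSIP}, 2013.
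\bibitem[SSSS09]{SSSS09} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.
\bibitem[WLK+17]{WLK+17} X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, and J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. In \emph{SIGMOD}, 2017. arXiv:1606.04722.
\bibitem[ZTOH22]{ZTOH22} L. Zhang, K. K. Thekumparampil, S. Oh, and N. He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. In \emph{NeurIPS}, 2022. arXiv:2206.00363.
\bibitem[ZWB+19]{ZWB+19} J. Zhao, T. Wang, T. Bai, et al. Reviewing and improving the Gaussian mechanism for differential privacy. arXiv:1911.12060, 2019.
\end{thebibliography}

\appendix
\section{Summary Table of Main Results}\label{app:table}
\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{||c|c|c|c||}
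\hline
Reference & Excess Loss $\times\ \mu/L^2$ & Gradient Evaluations & Method\\
\hline\hline
\cite[Corollary 4.2]{LR21} & $\frac5n+26\kappa(\pen)^2$ & $\widetilde O(n+\sqrt{n\kappa})$ & Katyusha on $\hf$\\
\hline
Theorem~\ref{thm:main} & $\frac2n+25\kappa(\pen)^2$ & $n$ & one SGD pass\\
\hline
Theorem~\ref{thm:output} & $\frac3n+25\kappa(\pen)^2$ & $\widetilde O(n+\sqrt{n\kappa})$ & one proximal pass\\
\hline
\end{tabular}
\caption{Expected excess population loss for smooth, strongly convex, Lipschitz $f$ and $\delta=0$.}
\label{table}
\end{table}

\section{Proofs of Results in Sections~\ref{sec:privacy} and~\ref{sec:loss}}\label{app:main}
We use three textbook facts. First, $\Pi$ is non-expansive. Second, if $h$ is convex and $b$-smooth, then $w\mapsto w-\frac2b\nabla h(w)$ is non-expansive. On expanding the square, this is the co-coercivity inequality $\|\nabla h(w)-\nabla h(w')\|^2\le b\langle\nabla h(w)-\nabla h(w'),w-w'\rangle$ \cite[Theorem 2.1.5]{Nes04}. Third, $F(w+u)\le F(w)+\langle\nabla F(w),u\rangle+\frac\beta2\|u\|^2$. Since $\E z=0$, it follows that for $w$ independent of $z$,
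\begin{equation}\label{eq:descent}
\E F(w+sz)\le\E F(w)+\tfrac12\beta s^2v.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sens}}
Let $D_t:=\|w_t-w_t'\|$ be the distance between the two runs. We claim that
\begin{equation}\label{eq:rec}
D_1=\dots=D_i=0,\qquad D_{i+1}\le2L\eta_i,\qquad D_{t+1}\le\frac{t-1}{t+1}D_t\quad(i<t\le n).
\end{equation}
The runs agree before step $i$, and at that step their gradients differ by at most $2L$. For $t>i>\kappa$, the function $h:=f(\cdot,x_t)-\frac\mu2\|\cdot\|^2$ is convex and $(\beta-\mu)$-smooth, and $\beta-\mu\le\mu(t-1)$. Both runs apply the map
\[
w\mapsto w-\eta_t\nabla f(w,x_t)=\frac{t-1}{t+1}\left(w-\frac{2}{\mu(t-1)}\nabla h(w)\right)
\]
and then project. The first two facts above now give \eqref{eq:rec}.

By \eqref{eq:rec}, $t(t+1)D_{t+1}$ is non-increasing for $t\ge i$, and it is at most $4Li/\mu$ at $t=i$. Hence
\[
\sum_{t=i}^{n}(t+1)D_{t+1}\le\frac{4L}{\mu}\sum_{t=i}^n\frac it
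\le\frac{4L}{\mu}\left(1+i\log\frac ni\right)
\le\frac{4L}{\mu}\left(1+\frac ne\right)
\le\frac{3L(n+3)}{2\mu},
\]
where we used $\log y\le y/e$ and $e>8/3$. Therefore $\|\wb-\wb'\|\le\frac{3L(n+3)}{\mu(n+1)(n+2)}\le\frac{3L}{\mu n}$. \qed

\subsection{Proof of Proposition~\ref{prop:priv}}
Let $X,X'$ differ only in position $i$. If $i\le\kappa$, fix every noise vector except $z_i$. The two runs reach the same point $w_i$, and each obtains its output by applying the same function to its own $g_i$. Since $\|\nabla f(w_i,x_i)-\nabla f(w_i,x_i')\|\le2L$, we can apply \eqref{eq:noise} with $s=2L$. If $i>\kappa$, fix every noise vector except $z_0$. By Lemma~\ref{lem:sens}, we can apply \eqref{eq:noise} with $s=\frac{3L}{\mu n}$. In both cases, averaging over the fixed vectors gives the privacy inequality. \qed

\subsection{Proof of Lemma~\ref{lem:sgd}}
We follow \cite{LSB12}. For the analysis only, append a step $t=n+1$ with $g_{n+1}:=\nabla F(w_{n+1})$. Put $r_t:=\E\|w_t-\ws\|^2$ and $e_t:=\E F(w_t)-F(\ws)$. The pair $(x_t,z_t)$ is independent of $w_t$, so $\E[g_t\mid w_t]=\nabla F(w_t)$. Non-expansiveness of $\Pi$ and strong convexity give
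\[
r_{t+1}\le r_t-2\eta_t\E\langle\nabla F(w_t),w_t-\ws\rangle+\eta_t^2\E\|g_t\|^2
\le(1-\mu\eta_t)r_t-2\eta_te_t+\eta_t^2\E\|g_t\|^2.
\]
Multiplying by $t/(2\eta_t)=\mu t(t+1)/4$ and rearranging,
\begin{equation}\label{eq:tele}
t\,e_t\le\frac\mu4\Big[(t-1)t\,r_t-t(t+1)\,r_{t+1}\Big]+\frac1\mu\E\|g_t\|^2.
\end{equation}
We have $\E\|g_t\|^2\le L^2+4L^2v$ in the noisy steps, of which there are at most $\kappa$, and $\E\|g_t\|^2\le L^2$ in the others. The bracket telescopes to a non-positive number, so $\sum_{t=1}^{n+1}t\,e_t\le\frac{L^2}{\mu}(n+1+4\kappa v)$. Divide by $(n+1)(n+2)/2$ and use the convexity of $F$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Privacy is Proposition~\ref{prop:priv}. Each step takes one gradient and $O(d)$ other operations. By Lemma~\ref{lem:sgd} and \eqref{eq:descent} with $s=\frac{3L}{\mu n}$,
\[
\E F(\wpr)-F(\ws)\le\frac{L^2}{\mu}\left(\frac2n+\frac{8\kappa v}{n^2}+\frac{9\kappa v}{2n^2}\right)
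=\frac{L^2}{\mu}\left(\frac2n+\frac{25\kappa v}{2n^2}\right).
\]
Substituting the two values of $v$ gives a) and b). \qed

\section{Proofs of Results in Section~\ref{sec:output}}\label{app:output}
Let $u$ and $u'$ minimize differentiable functions $\phi$ and $\psi$ over $\WW$, and let $\phi$ be $m$-strongly convex. We recall two standard estimates, the second valid for all $w\in\WW$:
\begin{gather}
m\|u-u'\|\le\|\nabla\phi(u')-\nabla\psi(u')\|,\label{eq:pert}\\
\tfrac m2\|w-u\|^2\le\phi(w)-\phi(u)\le\tfrac1{2m}\|\nabla\phi(w)\|^2.\label{eq:growth}
\end{gather}
For \eqref{eq:pert}, combine $m\|u-u'\|^2\le\langle\nabla\phi(u')-\nabla\phi(u),u'-u\rangle$ with the optimality conditions $\langle\nabla\phi(u),u'-u\rangle\ge0\ge\langle\nabla\psi(u'),u'-u\rangle$. For \eqref{eq:growth}, use the quadratic lower bound on $\phi$ at $u$ and at $w$, respectively.

\subsection{Proof of Theorem~\ref{thm:output}}
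Consider first the exact iterates $w_1=0$, $w_{t+1}=P_t(w_t)$, and their weighted average $\wb$. The objective $\phi_t$ minimized in step $t$ is strongly convex with $m=\mu(t+1)/2=1/\eta_t$.

\vspace{0.2cm}
\noindent\textit{Sensitivity.} By \eqref{eq:pert}, $P_t$ is $\frac{t-1}{t+1}$-Lipschitz, and changing $x_t$ moves $P_t(w)$ by at most $2L\eta_t$. So \eqref{eq:rec} holds for every position $i$, and the calculation following it gives $\|\wb-\wb'\|\le\frac{3L}{\mu n}$.

\vspace{0.2cm}
\noindent\textit{Loss.} Since $\nabla\phi_t(w_t)=\nabla f(w_t,x_t)$, the two sides of \eqref{eq:growth} give
\[
\phi_t(w_t)-\frac{\eta_tL^2}{2}\le\phi_t(w_{t+1})\le\phi_t(\ws)-\frac{1}{2\eta_t}\|w_{t+1}-\ws\|^2.
\]
Here $\phi_t(w_t)=f(w_t,x_t)$ and $\phi_t(\ws)=f(\ws,x_t)+\frac{\mu(t-1)}4\|w_t-\ws\|^2$. Multiplying by $t$ and taking expectations yields \eqref{eq:tele} with $L^2$ in place of $\E\|g_t\|^2$. In the extra step $t=n+1$, use $F$ in place of $f(\cdot,x_t)$. Summing as before gives $\E F(\wb)-F(\ws)\le\frac{2L^2}{\mu n}$.

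\vspace{0.2cm}
\noindent\textit{Inexact steps.} Each $P_t$ is non-expansive, so $\|\wt_t-w_t\|\le(t-1)\frac{L}{\mu n^2}$ and $\|\wt-\wb\|\le\frac{L}{\mu n}$. Thus $\wt$ has sensitivity at most $\frac{5L}{\mu n}$ and expected excess loss at most $\frac{3L^2}{\mu n}$. Privacy follows from \eqref{eq:noise}. By \eqref{eq:descent}, the noise adds at most $\frac{L^2}{\mu}\cdot\frac{25\kappa v}{2n^2}$ to the loss, the same term as in the proof of Theorem~\ref{thm:main}.

\vspace{0.2cm}
\noindent\textit{Runtime.} Let $\phi$ be $m$-strongly convex and $M$-smooth, with minimizer $u$ over $\WW$. After $k$ gradient evaluations, the projected accelerated gradient method started at $u_0\in\WW$ returns $u_k\in\WW$ with
\[
\phi(u_k)-\phi(u)\le\big(1-\sqrt{m/M}\big)^k\left(\phi(u_0)-\phi(u)+\tfrac m2\|u_0-u\|^2\right);
\]
see \cite[Theorem 10.42]{Bec17}. Apply this to the problem defining $P_t(\wt_t)$ with $u_0=\wt_t$, where the gradient has norm at most $L$. By \eqref{eq:growth} and $m\ge\mu$, we get $\|u_k-u\|^2\le2(L/\mu)^2e^{-k\sqrt{m/M}}$. Since $M/m\le1+2\kappa/t$, it suffices to take $k=\lceil\sqrt{1+2\kappa/t}\,\log(2n^4)\rceil$. Finally, $\sum_{t=1}^n\sqrt{1+2\kappa/t}\le n+2\sqrt{2n\kappa}$. \qed

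\subsection{Proof of Proposition~\ref{prop:erm}}
Let $\hw$ minimize $\hf$ over $\WW$, and let $\hw'$ be the minimizer after $x_1$ is replaced by an independent sample. By \eqref{eq:pert}, $\|\hw-\hw'\|\le\frac{2L}{\mu n}$. The point $\hw'$ has the law of $\hw$ and is independent of $x_1$. By this and the symmetry of the samples,
\begin{equation}\label{eq:swap}
\E F(\hw)=\E f(\hw',x_1)\le\E f(\hw,x_1)+\frac{2L^2}{\mu n}=\E\hf(\hw)+\frac{2L^2}{\mu n}.
\end{equation}
Moreover $\E\hf(\hw)\le\E\hf(\ws)=F(\ws)$, and $\E\|w_T-\hw\|\le\sqrt{2\alpha/\mu}\le\frac{\sqrt2L}{\mu n}$ by \eqref{eq:growth}. Hence $\E F(w_T)-F(\ws)\le\frac{4L^2}{\mu n}$. Now apply \eqref{eq:descent} with $s\le\frac{(2+2\sqrt2)L}{\mu n}\le\frac{5L}{\mu n}$. \qed

\begin{remark}\label{rem:ball}
Suppose $\WW$ is only assumed to contain the unconstrained empirical minimizers, and the loss is measured against $\min_{\RR^d}F$. Then $\E\hf(\hw)\le\min_{\RR^d}F$, so Proposition~\ref{prop:erm} holds unchanged, and \eqref{eq:swap} gives $F(\ws)\le\min_{\RR^d}F+\frac{2L^2}{\mu n}$. The first terms in Theorems~\ref{thm:main} and~\ref{thm:output} become $\frac4n$ and $\frac5n$, which are still within \eqref{eq:target}.
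\end{remark}

\end{document}
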